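# Quantitative second-order conditions for elliptic optimal control problems without nondegeneracy of the adjoint state

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study box-constrained tracking problems without a Tikhonov term for monotone semilinear elliptic equations with Lipschitz leading coefficients on $C^{1,1}$ domains in two and three dimensions. Fuica and Jork proved that the linearized states of extended critical directions decay exponentially across the level sets of the adjoint state, provided that the gradient of the adjoint stays away from zero there. They deduced a sufficient second-order condition that tolerates negative curvature. We show that the gradient hypothesis is unnecessary if the desired state is bounded. For a desired state in $L^r$, $2\le r<\infty$, we obtain the decay and the second-order condition, again without that hypothesis, with the gap between the levels raised to the power $r/(r-1)$. These powers cannot be lowered if the constants are to be uniform in the nonlinearity and in desired states bounded in $L^r$. Quadratic growth and stability under perturbations follow from the new conditions.

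## 1. Introduction

When an optimal control problem has no Tikhonov term, its second variation is in general not coercive in the control. The established sufficient conditions ask instead for coercivity in the linearized state on an extended critical cone; see Casas [4] and Casas and Mateos [5]. Deciding whether a given stationary point has this property is difficult. The verification method of Rösch and Wachsmuth [13] and the global optimality test of Ahmad Ali, Deckelnick and Hinze [1] rely on a Tikhonov term, and the bang-bang theory of [6] relies on a structural assumption near the zeros of the adjoint state. The work closest to ours is that of Fuica and Jork [7], who derive coercivity from the way linearized states are distributed over the level sets of the adjoint. We keep their setting and their strategy.

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, let $\mathcal U:=\{u\in L^2(\Omega):\alpha\le u\le\beta\}$ with real numbers $\alpha<\beta$, and write $\mathcal Av:=-\operatorname{div}(A\nabla v)$. The problem is
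$$
\min_{u\in\mathcal U}J(u):=\frac12\int_\Omega(y_u-y_d)^2\,dx,\qquad \mathcal Ay_u+f(\cdot,y_u)=u\ \text{ in }\Omega,\quad y_u=0\ \text{ on }\partial\Omega. \tag{1.1}
$$
The data satisfy Assumption 2.1 below; in particular $y_d\in L^r(\Omega)$. At a stationary control $\bar u$ with state $\bar y$ and adjoint $\bar p$,
$$
J''(\bar u)[h,h]=\int_\Omega\bar c\,z_{\bar u,h}^2\,dx,\qquad \bar c:=1-\bar pf_{yy}(\cdot,\bar y),
$$
where $z_{\bar u,h}$ is the linearized state. Let $C^\tau_{\bar u}$ be the cone of tangent directions that vanish on $[|\bar p|>\tau]$. One wants $\tau,\kappa>0$ with
$$
J''(\bar u)[h,h]\ge\kappa\|z_{\bar u,h}\|_{L^2(\Omega)}^2\qquad\forall h\in C_{\bar u}^\tau. \tag{1.2}
$$
As in [7], put
$$
m:=\|f_{yy}(\cdot,\bar y)\|_{L^\infty(\Omega)},\qquad \delta(k):=1-mk,\qquad M(k):=\|\bar c^-\|_{L^\infty([|\bar p|\ge k])}.
$$
For $r>n$ and $0<\tau<k<1/m$, two sufficient conditions for (1.2) are given there. The first one [7, Theorem 4.1] is
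$$
M(k)<\delta(k)\,(k-\tau)^2/\widehat C_0, \tag{1.3}
$$
with an explicit constant $\widehat C_0$. The main one [7, Theorem 5.6 and Section 6] is
$$
M(k)<\delta(k)\Big[\exp\Big(\frac{k-\tau}{C_0}\Big)-1\Big]. \tag{1.4}
$$
It is of first order in $k-\tau$, but it requires
$$
|\nabla\bar p|\ge\mu>0\ \text{ on }[\tau_1\le|\bar p|\le\sigma_1],\qquad 0<\tau_1\le\tau<k\le\sigma_1, \tag{1.5}
$$
and $C_0$ depends on $\mu$ and $\tau_1$ through charts of the level sets. Thus (1.4) cannot be used across a critical value of $|\bar p|$. In three dimensions the critical values of a $C^2$ function may even fill an interval [14]. This leads to the following question.

*How much negative curvature can be tolerated if nothing is assumed about the level sets of the adjoint state?*

The answer depends on the integrability of $y_d$. Let $2\le r\le\infty$ and $r':=r/(r-1)$, with $r'=1$ for $r=\infty$. Set
$$
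\Omega_s:=[|\bar p|>s],\qquad H(s):=\|\mathcal A\bar p\|_{L^r(\Omega)}\,|\Omega_s|^{2/n-1/r}.
$$
We prove that there is $c_0>0$, depending only on $n,r,\Omega,A$, such that
$$
\|z_{\bar u,h}\|_{L^2(\Omega_k)}^2\le\exp\Big(-c_0\Big(\frac{k-\tau}{H(\tau)}\Big)^{r'}\Big)\|z_{\bar u,h}\|_{L^2(\Omega_\tau)}^2 \tag{1.6}
$$
whenever $0\le\tau<k<\|\bar p\|_{L^\infty(\Omega)}$ and $h=0$ on $\Omega_\tau$. If also $k<1/m$, then (1.2) follows, even with a slightly larger $\tau$, from
$$
M(k)<\delta(k)\Big[\exp\Big(c_0\Big(\frac{k-\tau}{H(\tau)}\Big)^{r'}\Big)-1\Big]. \tag{1.7}
$$

Under Assumption 2.1 our contributions are the following.

1. For $y_d\in L^\infty(\Omega)$, a condition of the form (1.4) is sufficient without (1.5), at all levels down to zero. The exponent in (1.6) and (1.7) can even be replaced by $c_0\int_\tau^kH(s)^{-1}ds$.
2. For $n<r<\infty$, the power $2$ in (1.3) is lowered to $r'<2$. Under (1.5) we recover a condition of the form (1.4), with $C_0$ independent of $\tau_1$ and of order at most $\mu^{-2/(r-n)}$ as $\mu\to0$. The range $2\le r\le n$, which is not treated in [7], is covered by (1.7) as well.
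3. All levels can be used at once. This gives an integral condition with no parameters to choose (Corollary 4.2). Each of our conditions implies quadratic growth and coercivity for nearby problems.
4. For every $r\in[2,\infty]$, the power $r'$ in (1.6) and (1.7) cannot be lowered with a constant $c_0=c_0(n,r,\Omega,A)$. With a smaller power, (1.7) does not even imply local optimality (Theorem 6.1).

We do not compute $c_0$. The comparison with [7] therefore concerns hypotheses and orders, not numerical values of constants. Also, [7, Theorem 5.6] admits general nondegenerate $C^{1,\vartheta}$ level functions, whereas we use the equation satisfied by $\bar p$.

As in [7], we combine a duality argument on each level set with the coarea formula. The new point is to estimate the *product* of the normal derivative of the dual solution and the gradient of the level function, without estimating the first factor alone. For $r=\infty$ we use the Alt–Caffarelli–Friedman formula [2], in the form developed by Caffarelli, Jerison and Kenig [3] and by Matevosyan and Petrosyan [10]. For $r<\infty$ we use the Rellich identity [12, Chapter 5] and a weighted version of Hadamard's variational formula. The unweighted version is closely related to the isometry of Hedenmalm and Nieminen [9], and the passage to weights uses Maz'ya's truncation argument [11].

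Section 2 fixes the assumptions. Section 3 proves the decay estimate, which is applied to (1.1) in Section 4. Section 5 treats perturbations, and Section 6 shows that the exponent is optimal. The appendix contains a barrier estimate and the statement of the almost monotonicity formula.

## 2. Standing assumptions and preliminaries

**Assumption 2.1.**

1. $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded domain of class $C^{1,1}$.
2. $A$ is Lipschitz on $\overline\Omega$ and symmetric, with eigenvalues in $[\lambda_A,\Lambda_A]\subset(0,\infty)$.
3. $f$ is measurable in $x$ and $C^2$ in $y$, with $f(\cdot,0)\in L^\infty(\Omega)$ and $f_y\ge0$. For $y$ in bounded sets, and uniformly in $x$, the functions $f_y,f_{yy}$ are bounded and $f_{yy}$ is uniformly continuous in $y$.
4. $y_d\in L^r(\Omega)$ for some $r\in[2,\infty]$.

These are the assumptions of [7], except that $r>n$ is not required. We write $\|\cdot\|_q$ for $L^q$ norms, and sets in square brackets are subsets of $\Omega$. Functions in $H_0^1(D)$ are extended by zero. We put
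$$
\langle v,w\rangle_A:=\int A\nabla v\cdot\nabla w\,dx,\qquad \|v\|_A^2:=\langle v,v\rangle_A.
$$
Unless stated otherwise, constants $C$ depend only on $n,r,\Omega,A$.

The following facts are standard; see [4] and [7, Section 2]. The states $y_u$, $u\in\mathcal U$, are bounded in $C(\overline\Omega)$. Define $z_{u,h},p_u\in H_0^1(\Omega)\cap C(\overline\Omega)$ by
$$
\mathcal Az_{u,h}+f_y(\cdot,y_u)z_{u,h}=h,\qquad \mathcal Ap_u+f_y(\cdot,y_u)p_u=y_u-y_d.
$$
Then $J$ is of class $C^2$ on $L^2(\Omega)$, with
$$
J'(u)h=\int_\Omega p_uh\,dx,\qquad J''(u)[h,h]=\int_\Omega\big(1-p_uf_{yy}(\cdot,y_u)\big)z_{u,h}^2\,dx.
$$
A control $\bar u\in\mathcal U$ is stationary if $\bar p(u-\bar u)\ge0$ a.e. for all $u\in\mathcal U$. For $\tau\ge0$ let
$$
K_{\bar p}^\tau:=\{h\in L^2(\Omega):h=0\text{ a.e. on }[|\bar p|>\tau]\},\qquad C_{\bar u}^\tau:=T_{\mathcal U}(\bar u)\cap K_{\bar p}^\tau,
$$
where $T_{\mathcal U}(\bar u)$ is the tangent cone.

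We also use three facts from linear theory; see [8, Chapters 8 and 9].

**(E1)** For $2\le q<\infty$ and $v\in H_0^1(\Omega)$, we have $\|v\|_{W^{2,q}(\Omega)}\le C_q\|\mathcal Av\|_q$. A weak solution of $\mathcal Av=F\in L^\infty$ is of class $W^{2,q}$ for all finite $q$, hence $C^1$, in the interior and up to smooth boundary portions on which it vanishes.

**(E2)** If $D\subset\Omega$ is open, $w\in H_0^1(D)$ and $\mathcal Aw=F$ in $D$, then for $2\le q\le\infty$
$$
\|w\|_\infty\le C|D|^{2/n-1/q}\|F\|_q,\qquad\|\nabla w\|_2\le C|D|^{1/n}\|F\|_2.
$$
The same bounds hold for $\mathcal A+a$ with $0\le a\in L^\infty(\Omega)$, uniformly in $a$.

**(E3)** If $\mathcal Az+az=0$ with $0\le a\in L^\infty$, then $\mathcal A|z|\le0$ and $\mathcal A(z^2)\le0$. For a constant $K\ge0$, the weak inequality $\mathcal Av\le K$ is preserved by taking the maximum of two functions. It is also preserved by extending a nonnegative $v\in H_0^1(D)$ by zero.

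## 3. Elliptic estimates on level sets

**Assumption 3.1.** $\Omega$ and $A$ are as in Assumption 2.1, $2\le r\le\infty$, and $p\in H_0^1(\Omega)\setminus\{0\}$ satisfies $N:=\|\mathcal Ap\|_r<\infty$.

**Definition 3.2.** Let $P:=\|p\|_\infty$. For $0\le s<P$ set
$$
\Omega_s:=[|p|>s],\qquad\rho(s):=|\Omega_s|^{1/n},\qquad H(s):=N\rho(s)^{2-n/r}.
$$
Given $0\le s_1<s_2<P$, abbreviate $d:=s_2-s_1$, $\rho:=\rho(s_1)$ and $H:=H(s_1)$. If $r>n$, let $\mu\ge0$ be the infimum of $|\nabla p|$ over $[s_1<|p|<s_2]$. Define
$$
R(s_1,s_2):=\begin{cases}(d/H)^{r'},&2\le r\le n,\\[2pt]
\max\Big\{(d/H)^{r'},\ \dfrac dH\min\Big\{1,\dfrac{\mu\rho}H\Big\}^{2/(r-n)}\Big\},&n<r<\infty,\\[6pt]
\displaystyle\int_{s_1}^{s_2}\frac{ds}{H(s)},&r=\infty.\end{cases}
$$

In every case $R(s_1,s_2)\ge(d/H)^{r'}$. We fix $s_1,s_2$ in Sections 3.1–3.3. Applying (E2) to $\pm p-s_1$ on $[\pm p>s_1]$ gives
$$
d<P-s_1\le C_1H. \tag{3.1}
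$$

### 3.1. Smoothing and duality

Sard's theorem need not apply to $p$, so we first smooth it. Reflect $p$ oddly across the boundary in $C^{1,1}$ charts and glue with a nonnegative partition of unity. Since $p$ has zero trace, (E1) shows that this gives a compactly supported extension, still called $p$, with
$$
|p|\le P\ \text{ on }\mathbb R^n,\qquad\|p\|_{W^{2,r}(\mathbb R^n)}\le CN. \tag{3.2}
$$
For $r=\infty$, the space in (3.2) is to be read as $W^{2,4}$.

Let $\eta_\varepsilon$ be a standard mollifier supported in $B_\varepsilon$. Put $\phi:=p*\eta_\iota$, where $0<\iota\le\rho$ is so small that $\|\phi-p\|_\infty\le d/8$. We shall decrease $\iota$ when convenient; no constant depends on it. Set
$$
I:=(s_1+d/4,\ s_2-d/4),\qquad D_t:=[|\phi|>t],\qquad\Sigma_t:=[|\phi|=t].
$$
For $t\in\overline I$,
$$
\Omega_{s_2}\subset D_t,\qquad\overline{D_t}\subset[|p|\ge s_1+d/8]\Subset\Omega_{s_1},\qquad\Sigma_t\subset[s_1<|p|<s_2]. \tag{3.3}
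$$
Let $I_0$ be the set of $t\in I$ for which $\nabla\phi\neq0$ on $\Sigma_t$. It is open, and it has full measure in $I$ by Sard's theorem. For $t\in I_0$, the set $D_t$ has the smooth boundary $\Sigma_t$, with outer normal $\nu=-\operatorname{sgn}(\phi)\nabla\phi/|\nabla\phi|$. On $S:=[|\phi|\in I_0]$ the coarea formula reads
$$
\int_Sg\,dx=\int_{I_0}\int_{\Sigma_t}\frac g{|\nabla\phi|}\,d\mathcal H^{n-1}dt\qquad(g\ge0\text{ Borel}). \tag{3.4}
$$

Given $0\le F\in L^\infty(\Omega)$ and $t\in\overline I$, let $w_t\in H_0^1(D_t)$ solve $\mathcal Aw_t=F$ in $D_t$. Then $w_t\ge0$, and $w_t\in C^1(\overline{D_t})$ for $t\in I_0$. Define
$$
W(x):=|\nabla w_t(x)|\quad\text{for }x\in\Sigma_t,\ t\in I_0,\qquad W:=0\ \text{ outside }S,
$$
where the gradient is taken from inside $D_t$. For $t\in I_0$, the function $w_t(x)$ is continuous in $x$ and, by the maximum principle, monotone in $t$. It is therefore jointly Borel. Since $W(x)=\lim_{j\to\infty}j\,w_{|\phi(x)|}(x-\nu(x)/j)$ on $S$, the function $W$ is Borel too.

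**Lemma 3.3.** *Let $v\ge0$ be locally Lipschitz in $\Omega_{s_1}$ with $\mathcal Av\le0$. Then*
$$
\frac d2\int_{\Omega_{s_2}}Fv\,dx\le\Lambda_A\int_{\Omega_{s_1}\setminus\Omega_{s_2}}v\,W|\nabla\phi|\,dx.
$$

*Proof.* Let $t\in I_0$. On $\Sigma_t$ we have $\nabla w_t=-W\nu$, so Green's formula gives
$$
\int_{D_t}Fv\,dx=\langle v,w_t\rangle_A+\int_{\Sigma_t}vW\,A\nu\cdot\nu\,d\mathcal H^{n-1}.
$$
The first term on the right is nonpositive. Integrate over $I_0$, which has measure $d/2$, and use (3.3) and (3.4). ∎

It remains to estimate $W|\nabla\phi|$.

### 3.2. Bounded right-hand sides

**Proposition 3.4.** *Let $r=\infty$ and $F=1$. If $\iota$ is small enough, then $W|\nabla\phi|\le CH$.*

*Proof.* Here $H=N\rho^2$. Let $t\in I_0$ and $x_0\in\Sigma_t$. Replacing $p$ by $-p$ if necessary, we assume $\phi(x_0)=t$, so that $p(x_0)>s_1$. Put
$$
\ell:=\tfrac14\min\{\rho,\operatorname{dist}(x_0,\partial\Omega)\}.
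$$
By (3.3), we can choose $\iota$ so that $\iota\le\ell$ for all such $t$ and $x_0$.

*Step 1: the equation for $\phi$.* For a.e. $x\in B_\ell(x_0)$,
$$
(\mathcal Ap)*\eta_\iota(x)-\mathcal A\phi(x)=\operatorname{div}A(x)\cdot\nabla\phi(x)+\int\big(A(x)-A(y)\big)\nabla p(y)\cdot\nabla\eta_\iota(x-y)\,dy.
$$
The matrix $A$ is Lipschitz, $\|\nabla p\|_\infty\le CN$ by (3.2), and $\int|y||\nabla\eta_\iota(y)|\,dy\le C$. Hence
$$
|\mathcal A\phi|\le CN\quad\text{in }B_\ell(x_0). \tag{3.5}
$$

*Step 2: size estimates.* We claim that
$$
w_t\le C\rho\ell,\qquad(t-\phi)^+\le CN\rho\ell\qquad\text{in }B_\ell(x_0). \tag{3.6}
$$
By (E2), $w_t\le C\rho^2$ everywhere.

Suppose first that $\operatorname{dist}(x_0,\partial\Omega)\ge\rho$. Then $\ell=\rho/4$, and the first bound is clear. The function $P-p$ is nonnegative, satisfies $|\mathcal A(P-p)|\le N$, and is at most $C_1H$ at $x_0$ by (3.1). Harnack's inequality [8, Theorems 8.17 and 8.18] gives $P-p\le CH$ in $B_\ell(x_0)$. There, $t-\phi\le P-p+d\le CH$, which is the second bound.

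Suppose now that $\operatorname{dist}(x_0,\partial\Omega)=4\ell<\rho$. By (E3), Lemma A.1 applies to $|p|$ with $K=N$ and to $w_t$ with $K=1$. Taking $L=2C_2\rho$ in that lemma yields
$$
s_1<p(x_0)\le P/2+CH.
$$
Together with (3.1), this gives $P\le CH$. Taking $L=\rho$, we then find
$$
|p|\le CN\rho\operatorname{dist}(\cdot,\partial\Omega),\qquad w_t\le C\rho\operatorname{dist}(\cdot,\partial\Omega)\qquad\text{in }\Omega.
$$
In $B_{2\ell}(x_0)$ the distance is at most $6\ell$. Thus $w_t\le C\rho\ell$ and $|\phi|\le CN\rho\ell$ in $B_\ell(x_0)$. Since $t=\phi(x_0)$, (3.6) follows.

*Step 3: two phases.* For $y\in B_1$ set $\widetilde A(y):=A(x_0+\ell y)$ and
$$
u_+(y):=\frac{(w_t\mathbf 1_{[\phi>t]})(x_0+\ell y)}{C\rho\ell},\qquad u_-(y):=\frac{(t-\phi)^+(x_0+\ell y)}{CN\rho\ell}.
$$
These functions are Lipschitz and nonnegative, and $u_+u_-=0$. If $C$ is large, then (3.5), (3.6), (E3) and $\ell\le\rho$ give
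$$
u_\pm\le1,\qquad-\operatorname{div}(\widetilde A\nabla u_\pm)\le1\qquad\text{in }B_1.
$$
The Lipschitz constant of $\widetilde A$ is at most $|\Omega|^{1/n}\operatorname{Lip}(A)$. Theorem A.2 therefore gives $\Phi(\varepsilon)\le C$ for small $\varepsilon$.

The two functions live on opposite sides of a smooth hypersurface through the origin, and each is $C^1$ up to it. Hence, with one-sided gradients and a dimensional constant $c_n>0$,
$$
\lim_{\varepsilon\downarrow0}\Phi(\varepsilon)=c_n|\nabla u_+(0)|^2|\nabla u_-(0)|^2.
$$
Scaling back, we obtain $W(x_0)|\nabla\phi(x_0)|\le C\rho\cdot N\rho=CH$. ∎

### 3.3. Right-hand sides in $L^r$

In this subsection $2\le r<\infty$, and the bounded function $F\ge0$ satisfies $F=0$ outside $\Omega_{s_2}$ and $\|F\|_2=1$. By (E2),
$$
0\le w_t\le C\rho^{2-n/2},\qquad\|\nabla w_t\|_2\le C\rho\qquad(t\in\overline I). \tag{3.7}
$$

**Lemma 3.5.** *Let $\omega=W^2$, or let $\omega=|\nabla w_t|^2$ for some $t\in\overline I$. Every Lipschitz function $u\ge0$ satisfies*
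$$
\int_\Omega u^2\omega\,dx\le C\,\mathcal N(u),\qquad\mathcal N(u):=\rho^{2-n/2}\int_\Omega Fu^2\,dx+\rho^{4-n}\int_\Omega|\nabla u|^2\,dx.
$$

*Proof.* Testing the equation for $w_t$ with $u^2w_t$ and using (3.7), we get
$$
\|uw_t\|_A^2=\int_\Omega Fu^2w_t\,dx+\int_\Omega w_t^2\,A\nabla u\cdot\nabla u\,dx\le C\mathcal N(u). \tag{3.8}
$$
Since $u\nabla w_t=\nabla(uw_t)-w_t\nabla u$, this settles the case $\omega=|\nabla w_t|^2$.

For $\omega=W^2$, we first prove that
$$
\int_EW^2\,dx\le C\mathcal N(\chi) \tag{3.9}
$$
whenever $E\subset\Omega$ is open and $\chi\ge0$ is Lipschitz with $\chi=1$ on $E$. Let $t_*:=\inf I$. For $t\in I$ consider the closed subspace
$$
\mathcal V_t:=\{v\in H_0^1(D_{t_*}):v=0\text{ a.e. in }E\setminus D_t\}.
$$
These subspaces decrease as $t$ increases. Each $\mathcal V_t$ contains $H_0^1(D_t)$ and the function $(1-\chi)w_{t_*}$. Let $v_t$ be the $\langle\cdot,\cdot\rangle_A$-orthogonal projection of $w_{t_*}$ onto $\mathcal V_t$, so that
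$$
\langle v_t,\psi\rangle_A=\int_\Omega F\psi\,dx\qquad\forall\psi\in\mathcal V_t. \tag{3.10}
$$
The function $e(t):=\|w_{t_*}-v_t\|_A^2$ is nondecreasing. By (3.8),
$$
0\le e(t)\le\|\chi w_{t_*}\|_A^2\le C\mathcal N(\chi). \tag{3.11}
$$
For $t<t'$, we have $\nabla v_{t'}=0$ a.e. in $E\setminus D_{t'}$. Orthogonality therefore gives
$$
e(t')-e(t)=\|v_t-v_{t'}\|_A^2\ge\lambda_A\int_{E\cap(D_t\setminus D_{t'})}|\nabla v_t|^2\,dx. \tag{3.12}
$$

We next compare $v_t$ with $w_t$. Testing (3.10) with $v_t^-$ shows that $v_t\ge0$. Thus $\psi:=(w_t-v_t)^+$ lies between $0$ and $w_t$, and so belongs to $H_0^1(D_t)$. It is admissible in both equations, whence $\|\psi\|_A=0$ and $v_t\ge w_t$.

Let $t\in I_0$. By (3.10), $\mathcal Av_t=F$ in $D_t$, and $v_t$ has zero trace on $\Sigma_t\cap E$. By (E1) it is $C^1$ up to this boundary portion. Since $v_t\ge w_t\ge0$, we have $|\nabla v_t|\ge W$ there. Now insert a cutoff from $C_c(E;[0,1])$ in the integral in (3.12), divide by $t'-t$, and let $t'\downarrow t$. Using the coarea formula and then letting the cutoff increase to $\mathbf 1_E$, we obtain
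$$
e'(t)\ge\lambda_A\int_{\Sigma_t\cap E}\frac{W^2}{|\nabla\phi|}\,d\mathcal H^{n-1}\qquad\text{for a.e. }t\in I_0.
$$
Integration in $t$, together with (3.4) and (3.11), proves (3.9).

Finally, apply (3.9) to $E_i:=[u>2^i]$ and $\chi_i:=\min\{1,(2^{1-i}u-1)^+\}$ for $i\in\mathbb Z$. Almost everywhere,
$$
u^2\le4\sum_i4^i\mathbf 1_{E_i},\qquad\sum_i4^i\chi_i^2\le\tfrac{16}3u^2,\qquad\sum_i4^i|\nabla\chi_i|^2\le4|\nabla u|^2.
$$
Multiplying (3.9) by $4^i$ and summing completes the proof. ∎

**Lemma 3.6.** *Let $\omega$ be as in Lemma 3.5 and let $0<\sigma\le1$. Every smooth, compactly supported vector or matrix field $V$ on $\mathbb R^n$ satisfies*
$$
\int_\Omega|V|^2\omega\,dx\le C\rho^{4-2n/r}\sigma^{2-4/r}\Big(\|DV\|_r+\frac{\|V\|_r}{\sigma\rho}\Big)^2.
$$

*Proof.* Since $\int F\,dx\le\rho^{n/2}$, Lemma 3.5 with $u=1$ gives $\int\omega\,dx\le C\rho^2$. For compactly supported $u$ we have $\int Fu^2\,dx\le\|u\|_4^2$. The embedding $H^1(\mathbb R^n)\subset L^4(\mathbb R^n)$, scaled by $\rho$, turns Lemma 3.5 into
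$$
\int_\Omega u^2\omega\,dx\le C\rho^{4-n}\int_{\mathbb R^n}\big(|\nabla u|^2+\rho^{-2}u^2\big)\,dx.
$$
Normalize $V$ so that the bracket in the statement equals $1$, and take $u=|V|^{r/2}$. This function is Lipschitz because $r\ge2$. By Hölder's inequality,
$$
\|\nabla u\|_2^2\le C\|V\|_r^{r-2}\|DV\|_r^2\le C(\sigma\rho)^{r-2},\qquad\rho^{-2}\|u\|_2^2\le(\sigma\rho)^{r-2}.
$$
Hence $\int|V|^r\omega\,dx\le C\rho^{4-n}(\sigma\rho)^{r-2}$. The claim follows from
$$
\int_\Omega|V|^2\omega\,dx\le\Big(\int_\Omega|V|^r\omega\,dx\Big)^{2/r}\Big(\int_\Omega\omega\,dx\Big)^{1-2/r}.\qquad∎
$$

**Proposition 3.7.** *If $\iota$ is small enough, then*
$$
\int_\Omega W^2|\nabla\phi|^2\,dx\le\frac{Cd^2}{R(s_1,s_2)}.
$$

*Proof.* For $0<\sigma\le1$ let $Y_\sigma:=\nabla\phi*\eta_{\sigma\rho}$.

*Step 1: estimates for $Y_\sigma$.* By (3.2) and the usual estimates for mollifiers, the bracket in Lemma 3.6 is at most $CN$ for $V=\nabla\phi-Y_\sigma$ and for $V=\sigma\rho\,DY_\sigma$. For the second field we also use the Cauchy–Schwarz inequality and (3.7). This gives
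$$
\int_\Omega|\nabla\phi-Y_\sigma|^2W^2\,dx\le CH^2\sigma^{2-4/r},\qquad\int_\Omega|DY_\sigma||\nabla w_t|^2\,dx\le CH\sigma^{-2/r}. \tag{3.13}
$$

We also need a bound for $Y_\sigma$ itself. Let $x\in\Omega_{s_1}$, say with $p(x)>s_1$. Since $r>n/2$, the Poincaré and Sobolev inequalities provide an affine function $\Pi$ with
$$
|p-\Pi|\le C\rho^{2-n/r}\|D^2p\|_r\le CH\quad\text{in }B_{2\rho}(x).
$$
By (3.1) and (3.2),
$$
2\rho|\nabla\Pi|=\sup_{B_{2\rho}(x)}\Pi-\Pi(x)\le P-s_1+CH\le CH.
$$
So the oscillation of $p$ on $B_{2\rho}(x)$ is at most $CH$. Now $Y_1=p*\nabla(\eta_\iota*\eta_\rho)$, and this kernel has support in $B_{2\rho}$, mean zero, and $L^1$ norm at most $C/\rho$. Therefore $|Y_1|\le CH/\rho$ in $\Omega_{s_1}$. Combining this with (3.7), and applying Lemma 3.6 with parameter $1$ to $V=Y_\sigma-Y_1$, we find
$$
\int_\Omega|Y_\sigma|^2|\nabla w_t|^2\,dx\le CH^2. \tag{3.14}
$$

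*Step 2: the Rellich identity.* Let $t\in I_0$, $w:=w_t$ and $G:=A\nabla w\cdot\nabla w$. The field $X:=\operatorname{sgn}(\phi)Y_\sigma$ is smooth on $\overline{D_t}$. With summation over repeated indices,
$$
\begin{aligned}
\operatorname{div}\big[GX-2(X\cdot\nabla w)A\nabla w\big]={}&G\operatorname{div}X+X_j(\partial_jA)\nabla w\cdot\nabla w\\
&-2\,\partial_iX_j\,\partial_jw\,(A\nabla w)_i+2(X\cdot\nabla w)F.
\end{aligned}
$$
On $\Sigma_t$ the gradient of $w$ is normal. The normal component of the bracket is therefore $-GX\cdot\nu=G\,Y_\sigma\cdot\nabla\phi/|\nabla\phi|$. Integrate over $D_t$ and use (3.7), (3.13), (3.14) and $\rho\le|\Omega|^{1/n}$:
$$
\begin{aligned}
\int_{\Sigma_t}G\,\frac{Y_\sigma\cdot\nabla\phi}{|\nabla\phi|}\,d\mathcal H^{n-1}
&\le C\int_{D_t}\Big(\big(|DY_\sigma|+|Y_\sigma|\big)|\nabla w|^2+|Y_\sigma||\nabla w|F\Big)dx\\
&\le CH\sigma^{-2/r}.
\end{aligned} \tag{3.15}
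$$

*Step 3: choice of $\sigma$.* We have the pointwise inequality
$$
|\nabla\phi|^2\le2Y_\sigma\cdot\nabla\phi+|\nabla\phi-Y_\sigma|^2.
$$
Multiply it by $G/|\nabla\phi|$ and integrate over $\Sigma_t$, where $\lambda_AW^2\le G\le\Lambda_AW^2$. By (3.15),
$$
\lambda_A\int_{\Sigma_t}W^2|\nabla\phi|\,d\mathcal H^{n-1}\le CH\sigma^{-2/r}+\Lambda_A\int_{\Sigma_t}\frac{|\nabla\phi-Y_\sigma|^2W^2}{|\nabla\phi|}\,d\mathcal H^{n-1}.
$$
Integrating over $I_0$ and using (3.4) and (3.13), we arrive at
$$
\int_\Omega W^2|\nabla\phi|^2\,dx\le C\big(dH\sigma^{-2/r}+H^2\sigma^{2-4/r}\big).
$$
By (3.1) we may take $\sigma:=(d/(C_1H))^{r'/2}$. Then $d=C_1H\sigma^{2-2/r}$, and the right-hand side is at most $Cd^2\sigma^{-2}\le Cd^2(H/d)^{r'}$.

It remains to treat the second entry of the maximum in Definition 3.2, where $r>n$ and we may assume $\mu>0$. In this case $\nabla\phi\to\nabla p$ uniformly as $\iota\to0$, so $|\nabla\phi|\ge\mu/2$ on $S$ for small $\iota$. Morrey's inequality gives
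$$
|\nabla\phi-Y_\sigma|\le CN(\sigma\rho)^{1-n/r}=C(H/\rho)\,\sigma^{1-n/r}.
$$
Choose $\sigma:=(c_1\min\{1,\mu\rho/H\})^{r/(r-n)}$, with $c_1=c_1(n,r,\Omega,A)\le1$ so small that this bound is at most $\mu/4$. Then $Y_\sigma\cdot\nabla\phi\ge|\nabla\phi|^2/2$ on $S$. Integrating (3.15) over $I_0$ now yields
$$
\int_\Omega W^2|\nabla\phi|^2\,dx\le CdH\sigma^{-2/r}\le CdH\min\{1,\mu\rho/H\}^{-2/(r-n)},
$$
as required. ∎

### 3.4. Main result of the section

**Theorem 3.8.** *Let Assumption 3.1 hold. There is $c_0>0$, depending only on $n,r,\Omega,A$, with the following property. Let $0\le s_1<s_2<P$ and $0\le a\in L^\infty(\Omega)$, and let $z\in H^1(\Omega_{s_1})$ solve $\mathcal Az+az=0$ weakly in $\Omega_{s_1}$. Then*
$$
\|z\|_{L^2(\Omega_{s_2})}^2\le e^{-c_0R(s_1,s_2)}\,\|z\|_{L^2(\Omega_{s_1})}^2. \tag{3.16}
$$

*Proof.* By interior regularity, $z\in C^1(\Omega_{s_1})$. Put $\theta(s):=\|z\|_{L^2(\Omega_s)}^2$. We may assume $\theta(s_2)>0$.

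Let $r<\infty$. Apply Lemma 3.3 with $v=|z|$ and $F=\theta(s_2)^{-1/2}|z|\mathbf 1_{\Omega_{s_2}}$. This $F$ is bounded because $\Omega_{s_2}\Subset\Omega_{s_1}$. The Cauchy–Schwarz inequality and Proposition 3.7 give, with $R=R(s_1,s_2)$,
$$
\frac d2\,\theta(s_2)^{1/2}\le C\big(\theta(s_1)-\theta(s_2)\big)^{1/2}\,d\,R^{-1/2}.
$$
Thus $\theta(s_1)\ge(1+R/C)\theta(s_2)$. By (3.1), $R$ is bounded by a constant. Hence $1+R/C\ge e^{c_0R}$ for a suitable $c_0$, which proves (3.16).

Let $r=\infty$. Lemma 3.3 with $v=z^2$ and $F=1$, combined with Proposition 3.4, gives
$$
d\,\theta(s_2)\le CH\big(\theta(s_1)-\theta(s_2)\big).
$$
As before, $\theta(s_2)\le e^{-c_0d/H}\theta(s_1)$. Apply this inequality on each interval of a partition $s_1=t_0<\dots<t_j=s_2$ to obtain
$$
\theta(s_2)\le\exp\Big(-c_0\sum_i\frac{t_{i+1}-t_i}{H(t_i)}\Big)\theta(s_1).
$$
The function $1/H$ is bounded and monotone on $[s_1,s_2]$. The sums therefore converge to $R(s_1,s_2)$ as the mesh tends to zero. ∎

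**Remark 3.9.** For $r=\infty$, the dependence of the rate on the level is attained. Take $\Omega=B_1$, $\mathcal A=-\Delta$, $a=0$, $p=1-|x|^2$ and $z=1$. Then $H(s)$ is proportional to $1-s$, and $\theta(s)$ is proportional to $(1-s)^{n/2}$. So $\log(\theta(s_1)/\theta(s_2))$ is a fixed multiple of $R(s_1,s_2)$.

## 4. Application to the optimal control problem

Let Assumption 2.1 hold and let $\bar u$ be stationary. If $\bar p=0$, then $\bar c=1$ and (1.2) is trivial. We therefore assume $\bar p\ne0$ and use Definition 3.2 with $p=\bar p$. The number
$$
N=\|\bar y-y_d-f_y(\cdot,\bar y)\bar p\|_r
$$
is bounded in terms of the data of (1.1). We set $R(\tau,s):=0$ for $s\le\tau$.

**Theorem 4.1.** *Let $b_0\in\mathbb R$ and let $\pi$ be a finite nonnegative Borel measure on $[0,P)$ such that*
$$
\bar c(x)\ge b_0-\pi\big([0,|\bar p(x)|)\big)\qquad\text{for a.e. }x\in\Omega. \tag{4.1}
$$
*For $0\le\tau<P$ define*
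$$
\bar\kappa(\tau):=b_0-\int_{[0,P)}e^{-c_0R(\tau,s)}\,d\pi(s).
$$
*Then for each $\kappa<\bar\kappa(\tau)$ there is $\tau'\in(\tau,P)$ such that*
$$
\int_\Omega\bar c\,z^2\,dx\ge\kappa\|z\|_2^2 \tag{4.2}
$$
*whenever $z\in H_0^1(\Omega)$ satisfies $\mathcal Az+az\in K_{\bar p}^{\tau'}$ for some $0\le a\in L^\infty(\Omega)$. In particular,*
$$
J''(\bar u)[h,h]\ge\kappa\|z_{\bar u,h}\|_2^2\qquad\forall h\in K_{\bar p}^{\tau'}\supset C_{\bar u}^{\tau'}.
$$

*Proof.* Take any $\tau'\in(\tau,P)$ and any such $z$. Theorem 3.8 gives
$$
\|z\|_{L^2(\Omega_s)}^2\le e^{-c_0R(\tau',s)}\|z\|_2^2
$$
for $\tau'<s<P$, and this is trivial for $s\le\tau'$. By (4.1) and Fubini's theorem,
$$
\int_\Omega\bar c\,z^2\,dx\ge b_0\|z\|_2^2-\int_{[0,P)}\|z\|_{L^2(\Omega_s)}^2\,d\pi(s)\ge\bar\kappa(\tau')\|z\|_2^2.
$$
As $\tau'\downarrow\tau$ we have $|\Omega_{\tau'}|\to|\Omega_\tau|$. Moreover, the infimum $\mu$ in Definition 3.2 can only increase when the band of levels shrinks. Hence $\liminf_{\tau'\downarrow\tau}R(\tau',s)\ge R(\tau,s)$ for every $s$. Fatou's lemma, applied to $1-e^{-c_0R(\tau',\cdot)}$, gives $\liminf_{\tau'\downarrow\tau}\bar\kappa(\tau')\ge\bar\kappa(\tau)$. So every $\tau'$ close enough to $\tau$ has the required property. ∎

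**Corollary 4.2.** *Each of the following conditions implies that (4.2) holds for some $\kappa>0$ and $\tau'>\tau$. In particular, (1.2) holds on $C^{\tau'}_{\bar u}$.*

*(i) $0\le\tau<k<P$, $mk<1$, and*
$$
M(k)<\delta(k)\big[e^{c_0R(\tau,k)}-1\big].
$$

*(ii) $\tau=0$ and*
$$
m\int_0^Pe^{-c_0R(0,s)}\,ds<1.
$$

*Proof.* We have $\bar c\ge1-m|\bar p|$. For (i), take $b_0=\delta(k)$ and let $\pi$ be the point mass of size $\delta(k)+M(k)$ at $k$. For (ii), take $b_0=1$ and $d\pi=m\,ds$. In both cases (4.1) holds, and the stated inequality says that $\bar\kappa(\tau)>0$. ∎

Condition (1.7) implies (i). Condition (ii) is less restrictive than the pointwise condition $mP<1$, because its integral is smaller than $P$.

To compare with (1.4), let $H_*:=N|\Omega|^{2/n-1/r}$. For $r=\infty$ we have $c_0R(\tau,k)\ge(k-\tau)/C_0$ with $C_0=H_*/c_0$, and no further hypothesis is needed. For $n<r<\infty$ and under (1.5), the same inequality holds with
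$$
C_0=\frac{H_*}{c_0}\max\Big\{1,\frac{H_*}{\mu|\Omega|^{1/n}}\Big\}^{2/(r-n)}.
$$

The step from coercivity to growth is known [4, 5]. We include a proof, which is short here because (4.2) is uniform in $a$.

**Corollary 4.3.** *Suppose that (4.2) holds with $\kappa,\tau'>0$. Then there is $\varepsilon>0$ such that*
$$
J(u)\ge J(\bar u)+\frac12\int_\Omega|\bar p||u-\bar u|\,dx+\frac\kappa8\|y_u-\bar y\|_2^2
$$
*for all $u\in\mathcal U$ with $\|y_u-\bar y\|_\infty\le\varepsilon$.*

*Proof.* In this proof constants may depend on everything except $u$ and $\varepsilon\le1$. Put $h:=u-\bar u$, $w:=y_u-\bar y$, and
$$
g:=f(\cdot,y_u)-f(\cdot,\bar y)-f_y(\cdot,\bar y)w,\qquad Q:=\int_\Omega\bar ph\,dx=\int_\Omega|\bar p||h|\,dx.
$$
The adjoint equation gives $\int(\bar y-y_d)w\,dx=Q-\int\bar pg\,dx$. Hence $Q\le C\varepsilon$. By Taylor's formula,
$$
J(u)-J(\bar u)=Q+\frac12\int_\Omega\bar c\,w^2\,dx+o(1)\|w\|_2^2\qquad(\varepsilon\to0),
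$$
uniformly in $u$.

We have $\mathcal Aw+aw=h$ with $a:=\int_0^1f_y(\cdot,\bar y+tw)\,dt\ge0$. Let $\zeta\in H_0^1(\Omega)$ solve $\mathcal A\zeta+a\zeta=h\mathbf 1_{\Omega_{\tau'}}$. By (E2) and duality,
$$
\|\zeta\|_2\le C\|h\|_{L^1(\Omega_{\tau'})}\le CQ/\tau'.
$$
Apply (4.2) to $w-\zeta$ and use Young's inequality:
$$
\int_\Omega\bar c\,w^2\,dx\ge\frac\kappa2\|w\|_2^2-C\|\zeta\|_2^2\ge\frac\kappa2\|w\|_2^2-C\varepsilon Q.
$$
The assertion follows for small $\varepsilon$. ∎

## 5. Stability of the sufficient second-order condition

The next result is the counterpart of [7, Section 7] without hypothesis (1.5). Let $\widetilde J$ be the objective for another desired state $\tilde y_d\in L^2(\Omega)$. For $\tilde u\in\mathcal U$, denote by $\tilde y$, $\tilde p$ and $\tilde c$ the state, the adjoint and the curvature coefficient of this perturbed problem.

**Theorem 5.1.** *In the situation of Theorem 4.1, let $0<\kappa<\bar\kappa(\tau)$ and put $\tau'':=(\tau+\tau')/2$. Suppose that*
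$$
\|\tilde p-\bar p\|_\infty\le\frac{\tau'-\tau}2,\qquad\|\tilde c-\bar c\|_\infty\le\frac\kappa2. \tag{5.1}
$$
*Then*
$$
\widetilde J''(\tilde u)[h,h]\ge\frac\kappa2\|z_{\tilde u,h}\|_2^2\qquad\forall h\in K_{\tilde p}^{\tau''}.
$$
*Condition (5.1) holds whenever $\|\tilde y-\bar y\|_\infty+\|\tilde y_d-y_d\|_2$ is sufficiently small.*

*Proof.* By (5.1), $[|\bar p|>\tau']\subset[|\tilde p|>\tau'']$, so $K_{\tilde p}^{\tau''}\subset K_{\bar p}^{\tau'}$. Thus (4.2) applies to $z_{\tilde u,h}$ with $a=f_y(\cdot,\tilde y)$. Replacing $\bar c$ by $\tilde c$ lowers the constant by at most $\kappa/2$.

For the last assertion, note that
$$
\big(\mathcal A+f_y(\cdot,\tilde y)\big)(\tilde p-\bar p)=(\tilde y-\bar y)-(\tilde y_d-y_d)-\big(f_y(\cdot,\tilde y)-f_y(\cdot,\bar y)\big)\bar p.
$$
The right-hand side is small in $L^2(\Omega)$, so $\|\tilde p-\bar p\|_\infty$ is small by (E2). The uniform continuity of $f_{yy}$ then makes $\|\tilde c-\bar c\|_\infty$ small. ∎

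## 6. Optimality of the exponent

In the following examples $\Omega$, $A$ and the control bounds are fixed. The desired state and the nonlinearity vary, and $m$ is not bounded along the family. This matches Theorem 3.8 and Corollary 4.2, in which $c_0$ depends on neither $y_d$ nor $f$.

**Theorem 6.1.** *Let $n\in\{2,3\}$, $2\le r\le\infty$ and $0<\gamma<r'$. Take $\Omega=B_3(0)$, $\mathcal A=-\Delta$, $\alpha=0$ and $\beta=1$. For all small $\varepsilon>0$ there are data $f,y_d$ satisfying Assumption 2.1 for which $\bar u=0$ is stationary, levels $0<\tau<k<\min\{P,1/m\}$, and a nonzero $h\in C_{\bar u}^\tau$, such that the following holds as $\varepsilon\to0$.*

*(a) $\|y_d\|_r$, $H(\tau)$ and $1/H(\tau)$ stay bounded, and $k-\tau\to0$.*

*(b) $\|z_{\bar u,h}\|_{L^2(\Omega_k)}^2\ge\big(1-o((k-\tau)^\gamma)\big)\|z_{\bar u,h}\|_2^2$.*

*(c) $\delta(k)=1/2$ and $M(k)=o((k-\tau)^\gamma)$, but $\bar u$ is not a local minimizer, even in the sense of $L^\infty(\Omega)$.*

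*Consequently, with $\gamma$ in place of $r'$, no constant $c_0=c_0(n,r,\Omega,A)>0$ makes (1.6) true or makes (1.7) sufficient for local optimality.*

*Proof.* Constants in this proof are independent of $\varepsilon$. If $r<\infty$, choose $\varsigma$ with $2-2/r<\varsigma<\min\{2,2/\gamma\}$. If $r=\infty$, let $\varsigma=2$. In both cases $\varsigma>1$ and $\varsigma\gamma<2$. Set $k:=\varepsilon^\varsigma$ and $\tau:=k/2$.

*Step 1: the adjoint state.* Let $Z$ be the origin if $n=2$, and the unit circle in the plane $x_3=0$ if $n=3$. Put $\xi:=\operatorname{dist}(\cdot,Z)$. Fix $p_0\in C^\infty(\overline\Omega\setminus Z)$, positive in $\Omega\setminus Z$, with
$$
p_0=\xi^\varsigma\ \text{ for }\xi<1/2,\qquad p_0=9-|x|^2\ \text{ for }|x|\ge2.
$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. Define
$$
\bar p:=\chi(\xi/\varepsilon)\,p_0,\qquad y_d:=\Delta\bar p-\bar p.
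$$
For $\xi<1/2$ we have $|\Delta\bar p|\le C\xi^{\varsigma-2}$. This majorant lies in $L^r$, by the choice of $\varsigma$ and because $Z$ has codimension two. Also $\Delta\bar p=-2n$ for $|x|>2$, and $|\Omega_\tau|\to|\Omega|$. This gives (a), once $\bar p$ is identified as the adjoint state in Step 3.

*Step 2: the direction.* Let $h:=\varepsilon^{-2}\mathbf 1_{[\xi<\varepsilon]}$, and let $z\in H_0^1(\Omega)$ solve $-\Delta z+z=h$. Then $z>0$ in $\Omega$. Testing with the first Dirichlet eigenfunction shows that $\|z\|_2\ge1/C$.

For all $x$ and $L>0$,
$$
\int_{B_L(x)}h\,dy\le CL^{n-2}\min\{1,L^2/\varepsilon^2\}.
$$
The Green function of $-\Delta$ on $\Omega$ is at most $C\log(12/|x-y|)$ for $n=2$ and $C/|x-y|$ for $n=3$. It is at most $C(3-|x|)$ when $|y|\le3/2$ and $|x|\ge2$. Since $-\Delta z\le h$, integration of these bounds gives
$$
z\le C|\log\varepsilon|\ \text{ in }\Omega,\qquad z\le C(3-|x|)\ \text{ for }|x|\ge2.
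$$
For small $\varepsilon$ we have $[\bar p\le4k]\subset[\xi\le4\varepsilon]\cup[3-|x|\le k]$. Therefore
$$
0<q:=\|z\|_2^{-2}\int_{[\bar p\le4k]}z^2\,dx\le C\big(\varepsilon^2|\log\varepsilon|^2+k^3\big)=o\big((k-\tau)^\gamma\big). \tag{6.1}
$$

*Step 3: the nonlinearity.* Let $\varepsilon$ be so small that $3q\le1$. Define
$$
b:=\min\Big\{\frac1{2k},\frac{1+3q}{\bar p}\Big\},\qquad f(x,y):=y+\int_0^y\sin(b(x)t)\,dt,
$$
with $b=1/(2k)$ where $\bar p=0$. Assumption 2.1 holds, and
$$
f(\cdot,0)=0,\qquad f_y(\cdot,0)=1,\qquad f_{yy}(\cdot,0)=b.
$$
The control $\bar u=0$ thus has the state $0$ and the adjoint $\bar p\ge0$, so it is stationary. Moreover $h\in C_{\bar u}^\tau$ and $z=z_{\bar u,h}$. Hence (6.1) proves (b).

We have $m=1/(2k)$ and $\bar c=\max\{1-\bar p/(2k),-3q\}$. It follows that $\delta(k)=1/2$ and $M(k)=3q$. Since $\bar c\le1$ everywhere and $\bar c=-3q$ on $[\bar p>4k]$,
$$
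J''(\bar u)[h,h]\le\big(q-3q(1-q)\big)\|z\|_2^2<0.
$$
On the other hand, $J'(\bar u)h=\int\bar ph\,dx=0$, and $th\in\mathcal U$ for $0\le t\le\varepsilon^2$. Hence $J(th)<J(0)$ for all small $t>0$. Together with (6.1), this proves (c). ∎

For finite $r$ one may take $\gamma=1$ in Theorem 6.1. So an $L^r$ bound on $y_d$ with $r<\infty$ cannot replace hypothesis (1.5) in (1.4), whereas an $L^\infty$ bound can.

## Appendix A. Auxiliary results

**Lemma A.1.** *There is $C_2=C_2(n,\Omega,A)$ with the following property. Let $0\le v\in H_0^1(\Omega)\cap C(\overline\Omega)$ satisfy $\mathcal Av\le K$ for a constant $K\ge0$. Then*
$$
v(x)\le C_2\Big(\frac{\|v\|_\infty}L+KL\Big)\operatorname{dist}(x,\partial\Omega)\qquad\text{for all }x\in\Omega,\ L>0.
$$

*Proof.* Let $T\in H_0^1(\Omega)$ solve $\mathcal AT=1$. By (E1), $T\in C^1(\overline\Omega)$, so $T\le C\operatorname{dist}(\cdot,\partial\Omega)$. By the strong maximum principle and Hopf's lemma, $T>0$ in $\Omega$ and $\nabla T\ne0$ on $\partial\Omega$. Thus there are $L_0,c>0$ with $2A\nabla T\cdot\nabla T\ge c$ on $[T\le L_0]$.

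Let $L\le L_0$ and $\Psi:=2LT-T^2$. In $[T<L]$,
$$
\mathcal A\Psi=2(L-T)+2A\nabla T\cdot\nabla T\ge c.
$$
Also $\Psi=0$ on $\partial\Omega$ and $\Psi=L^2$ on $[T=L]$. The comparison principle gives
$$
v\le\Big(\frac{\|v\|_\infty}{L^2}+\frac Kc\Big)\Psi\le2\Big(\frac{\|v\|_\infty}L+\frac{KL}c\Big)T\qquad\text{in }[T<L].
$$
In $[T\ge L]$ we simply have $v\le\|v\|_\infty T/L$. If $L>L_0$, use $v\le KT\le(KL/L_0)T$. ∎

The following statement is the elliptic almost monotonicity formula of Matevosyan and Petrosyan, specialized to Lipschitz coefficients and bounded functions. For the Laplacian it is due to Caffarelli, Jerison and Kenig [3].

**Theorem A.2** ([10]). *Let $\widetilde A$ be a symmetric, uniformly elliptic, Lipschitz matrix field on $B_1\subset\mathbb R^n$. Let $u_\pm\in C(B_1)\cap H^1(B_1)$ satisfy*
$$
0\le u_\pm\le1,\qquad u_+u_-=0,\qquad-\operatorname{div}(\widetilde A\nabla u_\pm)\le1\quad\text{weakly in }B_1.
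$$
*There are $\varepsilon_0,C>0$, depending only on $n$, the ellipticity constants and a bound for the Lipschitz constant of $\widetilde A$, such that*
$$
\Phi(\varepsilon):=\frac1{\varepsilon^4}\int_{B_\varepsilon}\frac{|\nabla u_+|^2}{|y|^{n-2}}\,dy\int_{B_\varepsilon}\frac{|\nabla u_-|^2}{|y|^{n-2}}\,dy\le C\qquad\text{for }0<\varepsilon<\varepsilon_0.
$$
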